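# Minimax Prediction for Gaussian Processes With Unknown Anisotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian process regression with a fixed kernel, the right-invariant prior is minimax for Kullback–Leibler prediction and has a finite constant risk. We ask how much of this survives when the kernel is known only up to a linear map of the input space $\mathbb R^d$, $d\ge2$, with lengthscales at most $L$. We consider predicting one value from noiseless observations at a fixed generic design with sufficiently many points. The minimax risk is then $\Gamma\log L+O(\log\log L)$, and we find $\Gamma$ for the RBF kernel and all Matérn kernels of non-integer smoothness. For the RBF kernel, $\Gamma=1-1/d$ with a constant mean and $\Gamma=1$ with an affine mean. Further observations do not reduce $\Gamma$. With a constant mean, an unknown orientation alone produces the whole leading term. Without an upper bound on the lengthscales, every predictive procedure for the RBF model has unbounded risk, for any $n>d$ distinct observation points and almost every prediction point.

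## 1 Introduction

A predictive procedure turns observations $\mathbf y=(y_1,\dots,y_n)$ into a density $q(y_0;\mathbf y)$ for an unobserved value $y_0$. Its *predictive risk* compares it with the conditional density under the true parameter [1]:

$$R(\theta,q)=\mathbb E_\theta\left[\log p(y_0\mid\mathbf y,\theta)-\log q(y_0;\mathbf y)\right].$$

Bolik and Hofmann [2] minimize the worst-case risk for a Gaussian process with linear mean, unknown amplitude and an RBF kernel of fixed lengthscale. In applications the kernel geometry is usually unknown as well. We therefore consider distinct points $x_0,\dots,x_n\in\mathbb R^d$, $d\geq2$, and the model

$$y_i=m(x_i)+\sigma Z(Bx_i),\qquad\theta=(m,\sigma,B).$$

The mean $m$ ranges either over the constants or, as in the spatial example of [2], over the affine functions. The process $Z$ is centered, stationary and Gaussian with unit variance. Its kernel is one of the following:

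- the Matérn kernel of smoothness $\nu\in(0,\infty)\setminus\mathbb N$, with spectral density proportional to $(1+\|\omega\|^2)^{-\nu-d/2}$;
- the RBF kernel $e^{-\|b-b'\|^2/2}$, for which we write $\nu=\infty$.

The *lengthscales* are the reciprocals of the singular values $\varepsilon_1\ge\dots\ge\varepsilon_d$ of the $d\times d$ matrix $B$. We study

$$R_L=\inf_q\ \sup_{\theta:\ \varepsilon_d\ge1/L}R(\theta,q)\qquad\text{as }L\to\infty .$$

For almost every design with at least $n_0(d,\nu)$ observations, Theorem 2.6 gives $R_L=\Gamma\log L+O(\log\log L)$. Table 1 lists some values of $\Gamma$.

| Kernel | $d=2$ | $d=3$ | $d\ge4$ | affine mean, any $d\geq2$ |
|---|---|---|---|---|
| Matérn $1/2$ | $0$ | $0$ | $0$ | $1/2$ |
| Matérn $3/2$ | $1/4$ | $1/3$ | $1/3$ | $1$ |
| Matérn $5/2$ | $3/8$ | $6/11$ | $3/5$ | $1$ |
| RBF | $1/2$ | $2/3$ | $1-1/d$ | $1$ |

*Table 1: The constant $\Gamma$ for generic designs with $n\ge n_0$. The first three numerical columns are for a constant mean.*

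The RBF value $1-1/d$ arises as follows. The process can vary in essentially one direction, chosen so that $x_0$ and $d-1$ observation points project to within a small distance $\eta$ of each other. Knowing the direction, one can then predict to accuracy $\eta^d$. However, a rotation that the data cannot detect moves the prediction by $\eta$. Taking $\eta^d=1/L$ gives a loss of $(1-1/d)\log L$.

### 1.1 Prior Work

The optimality of right-invariant priors is due to Komaki [3] and Liang and Barron [4], with a measure-theoretic treatment in [2]. In regression, the group in these results moves the mean and the amplitude and leaves the correlation matrix fixed. For unknown lengthscales, Berger, De Oliveira and Sansó [5], Paulo [6] and Muré [7] determine when objective priors give proper posteriors. Propriety does not bound the predictive risk.

The limit of long lengthscales at a fixed design is known as the flat limit [8]. Barthelmé and Usevich [9] describe isotropic kernel matrices in this limit by ordering monomials by degree, and [10] derives the limiting predictors. We borrow this viewpoint in Section 4, where the estimates must also be uniform over orientations and ratios of lengthscales. Karvonen and Oates show that maximum likelihood for the lengthscale can be ill-posed [11], and they study the very small conditional variances of the RBF kernel [12].

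The closest finite-design lower bound we know is a two-point bound of Tang, Muthyala and Paulson [13]. It concerns squared error when two vectors of lengthscales give the same training covariance. Minimax bounds as $n\to\infty$ are available for estimating RBF parameters [14] and for regression with an unknown orientation [15]. We know of no earlier determination of the order of $R_L$.

Two of our tools are adaptations of known ideas. Lemma 2.1 uses the test-function method of kernel interpolation [16], and product bounds of this kind for the RBF kernel on the line appear in [17]. Predicting with an arbitrary bounded fit to the data, as in Section 4.2, comes from optimal recovery [18].

### 1.2 Adequacy of a Fixed Kernel

We first check that, with a constant mean, long lengthscales are harmless when $B$ is known. Throughout, $c$ and $C$ denote positive constants that may depend on $d$, $\nu$ and the design, but not on $\theta$ or $L$. We take $L$ large.

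Let $\tau=\tau(B)$ be the conditional standard deviation of $Z(Bx_0)$ given $Z(Bx_1),\dots,Z(Bx_n)$. Then

$$R(\theta,q)=-\mathbb E_\theta\log\big(\sigma\tau\,q(y_0;\mathbf y)\big)-\tfrac12\log(2\pi e).\tag{1}$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $Z$, and write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For $\psi\in\mathcal H$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_ic_i\psi(b_i)\Big|\le\|\psi\|_{\mathcal H}\,\Big\|\sum_ic_iZ(b_i)\Big\|_2.\tag{2}$$

**Proposition 1.1.** *If the mean is constant, $n\ge2$ and $B$ is known, the risk of the right-invariant prior $dm\,d\sigma/\sigma$ is bounded uniformly in $B$.*

*Proof.* Let $\sigma\tau_1$ be the $L^2$ error of the best linear unbiased predictor. The posterior predictive is a $t_{n-1}$ distribution centered at this predictor. Its scale is $\tau_1$ times the usual estimate of $\sigma$. By (1), its risk is $\log(\tau_1/\tau)$ plus a function of $n$.

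Let $\lambda_i$ be the weights of the conditional mean when $m=0$. Adding $1-\sum_i\lambda_i$ to $\lambda_1$ makes the predictor unbiased, so $\tau_1\le\tau+|1-\sum_i\lambda_i|$. The function

$$\psi(b)=1-\prod_{i=0}^n\left(1-e^{-\|b-Bx_i\|^2/(2n+2)}\right)$$

equals $1$ at every $Bx_i$. It is a sum of fewer than $2^{n+1}$ translates of the functions $e^{-j\|b\|^2/(2n+2)}\in\mathcal H$, $1\le j\le n+1$, with coefficients in $[-1,1]$. Hence $\|\psi\|_{\mathcal H}\le C$, and (2) gives $|1-\sum_i\lambda_i|\le C\tau$. ∎

## 2 Main Result

By stationarity we translate the design so that $x_0=0$. For a polynomial, $\|\cdot\|$ denotes the largest absolute coefficient. All polynomials below have degree at most $C$.

### 2.1 Mathematical Background

We use the following standard facts [16, 19].

- For both kernel families, $\mathcal H$ contains $p(b)e^{-\|b\|^2/2}$ for every polynomial $p$.
- For finite $\nu$, $\mathcal H$ is the Sobolev space of order $\nu+d/2$. In particular, $\|\psi(\cdot/r)\|_{\mathcal H}\le r^{-\nu}\|\psi\|_{\mathcal H}$ for $0<r\le1$.
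- For non-integer $\nu$, the map $b\mapsto Z(b)\in L^2$ is *bounded in $C^\nu$*. This means that its derivatives up to order $\lfloor\nu\rfloor$ are bounded and those of top order are uniformly Hölder with exponent $\nu-\lfloor\nu\rfloor$. For $\nu=\infty$, the derivatives of each order are bounded in $L^2$ and the paths are smooth.

Given at most $n$ distances, truncate them at $1$, sort them as $\rho_1\le\dots\le\rho_j$, and define

$$\Omega=\prod_{i=1}^j\rho_i^{\,\min(1,\,(\nu-i+1)_+)}.$$

This is nondecreasing in every distance. For $\nu=\infty$ it is the plain product. We also put $\bar\nu=\min(\nu,n)$.

**Lemma 2.1.** *Let $\tau$ be the conditional standard deviation of $Z(0)$ given the values at nonzero points $b_1,\dots,b_j$, where $j\le n$.*

1. *If a polynomial $p$ vanishes at all $b_i$, then $|p(0)|\le C\tau\|p\|$.*
2. *We have $\tau\ge c\,\Omega$, where $\Omega$ is formed from the distances $\|b_i\|$.*

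*Proof.* For the first claim, apply (2) to $p(b)e^{-\|b\|^2/2}$ and the error of the conditional mean.

For the second, take $r=\rho_{\lceil\nu\rceil}$ if $\nu<j$, and $r=1$ otherwise. The function

$$\psi(b)=e^{-\|b/r\|^2/2}\prod_i\left(1-\langle b_i,b\rangle/\|b_i\|^2\right)$$

equals $1$ at $0$ and vanishes at each $b_i$. Its norm is at most $Cr^{-\nu}\prod_i(1+r/\|b_i\|)\le C/\Omega$, where $r^{-\nu}=1$ if $r=1$. Now use (2). ∎

**Lemma 2.2.** *Let $F$ be an $L^2$-valued function on an interval of length at most $1$, bounded in $C^\nu$. Let $Q$ be its interpolation polynomial at $j\le\lceil\bar\nu\rceil$ distinct nodes. Then $\|F(\zeta)-Q(\zeta)\|_2\le C\Omega$ on the interval, where $\Omega$ is formed from the distances between $\zeta$ and the nodes.*

*Proof.* We may assume that $\zeta$ is not a node. Sort the nodes $\xi_i$ by their distance from $\zeta$. The error is the divided difference $F[\zeta,\xi_1,\dots,\xi_j]$ times $\prod_i(\zeta-\xi_i)$. By the Hermite–Genocchi formula, a divided difference of order $j<\nu$ is an average of $F^{(j)}/j!$ and is therefore bounded. If $j=\lceil\nu\rceil$, the same formula gives

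$$\rho_j\big\|F[\zeta,\xi_1,\dots,\xi_j]\big\|_2=\big\|F[\zeta,\xi_1,\dots,\xi_{j-1}]-F[\xi_1,\dots,\xi_j]\big\|_2\le C\rho_j^{\,\nu-j+1}.\qquad∎$$

For the upper bounds it will suffice to find a short list of point predictors. Suppose that $n\ge d+2$ and that the observation points affinely span $\mathbb R^d$. Fix a linear predictor $\hat y_{\rm aff}$ that is exact for affine functions, and a nonzero contrast $\sum_{i\geq1}w_iy_i$ that annihilates them. For a large constant $C_0$, put

$$S=\Big|\sum_iw_iy_i\Big|,\qquad\mathcal S=\{2^jS:\ j\in\mathbb Z,\ |j|\le C_0\log L\}.$$

Lemma 2.1 places both $\tau$ and $\|S\|_2/\sigma$ in $[cL^{-n},C]$. Thus $L^{-n-1}\le S/\sigma\le L$ with probability at least $1-C/L$. On this event,

$$\mathcal S\text{ meets }[\sigma t,2\sigma t]\quad\text{for every }t\in[L^{-n-1},L^2].\tag{3}$$

We write $u\lesssim v$ for $u\le C(\log L)^Cv$. An event is *likely* if its probability is at least $1-C(\log L)^{-2}$.

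**Lemma 2.3.** *Let $0\le\Gamma\le1$. Suppose there is a list of $\lesssim1$ measurable predictors such that, under every $\theta$ with $\varepsilon_d\ge1/L$, it is likely that one of them has error $\lesssim\sigma\tau L^\Gamma$. Then $R_L\le\Gamma\log L+C\log\log L$.*

*Proof.* Add $\hat y_{\rm aff}$ to the list. Let $q$ be the uniform mixture of the Cauchy densities with center in the list and scale in $\mathcal S$. By (3), it is likely that one component has a center satisfying the error bound and a scale within a factor of two of that bound. On this event,

$$-\log(\sigma\tau q)\le\Gamma\log L+C\log\log L.$$

The component with center $\hat y_{\rm aff}$ and scale $S$ always gives

$$-\log(\sigma\tau q)\le C\log\log L+\log\frac{S}{\sigma\tau}+\log\left(1+\frac{(y_0-\hat y_{\rm aff})^2}{S^2}\right).$$

The right side has $L^2$ norm $O(\log L)$. By Cauchy–Schwarz, the complement of the likely event contributes at most $C$ to (1). ∎

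By Chebyshev's inequality, an $L^2$ error bound for one listed predictor is enough to apply the lemma.

### 2.2 Design Regularity

**Definition 2.4.** A design is *generic* if the $nd$ coordinates of $x_1-x_0,\dots,x_n-x_0$ are algebraically independent over $\mathbb Q$.

Lebesgue-almost every design is generic. Even a generic design has coinciding projections in some orientations, so we need estimates that hold in all orientations at once.

For $U\in O(d)$ and a set $\mathcal A$ of multi-indices, let $V_{\mathcal A}(U)$ be the span of the monomials $(Ux)^\alpha$, $\alpha\in\mathcal A$. Let $e_1,\dots,e_d$ be the unit vectors, and put

$$K=\binom{2d+1}{d}+\binom d2,\qquad\mathcal A^+=\{\alpha+ae_1:\ \alpha\in\mathcal A,\ 0\le a\le K\}.$$

**Lemma 2.5.** *For a generic design with $n\ge d$, the following hold uniformly in $U\in O(d)$.*

1. *If $|\mathcal A|\le n-\binom d2$, then $\|P\|\le C\max_{1\le i\le n}|P(x_i)|$ for all $P\in V_{\mathcal A}(U)$.*
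2. *Any values in $[-1,1]$ at $x_0,\dots,x_n$ can be interpolated, with coefficients at most $C$, by a linear function plus a polynomial of degree at most $n$ in $(Ux)_1$.*
3. *If $0\in\mathcal A$ and $|\mathcal A|=n+1$, the same is true for a linear function plus an element of $V_{\mathcal A^+}(U)$.*
4. *For such $\mathcal A$, some $P\in V_{\mathcal A^+}(U)$ with $\|P\|\le C$ and $P(0)=1$ vanishes at all but at most $d-1$ observation points.*

*Proof.* See Appendix A. ∎

### 2.3 Statement of the Theorem

With the convention $1/\infty=0$, define

$$\kappa=\begin{cases}1,&\nu<1,\\ \nu,&1<\nu<d-1,\\ d-\dfrac{d-1}{\nu},&\nu>d-1,\end{cases}\qquad\quad n_0=\begin{cases}\max\left\{d+2,\dbinom{\lfloor\nu\rfloor+d}{d}\right\},&\nu<\infty,\\[3mm]\dbinom{6K+d}{d},&\nu=\infty.\end{cases}$$

**Theorem 2.6.** *Let $d\ge2$, and let $\nu\in(0,\infty)\setminus\mathbb N$ or $\nu=\infty$.*

1. *Let the design be generic with $n\ge n_0$. Put $\Gamma=1-1/\kappa$ for a constant mean and $\Gamma=\min(\nu,1)$ for an affine mean. Then, for large $L$,*
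$$\Gamma\log L-C\ \le\ R_L\ \le\ \Gamma\log L+C\log\log L.$$
2. *For either mean model, the bound $R_L\ge(1-1/\kappa)\log L-C$ holds in each of these cases:*
   - *(a) $1<\nu<\infty$, the $n>\max(d,\nu)$ distinct observation points are arbitrary, and $x_0$ avoids a finite union of hyperplanes determined by them;*
   - *(b) $\nu=\infty$, the $n>d$ distinct observation points are arbitrary, $x_0$ avoids such a union, and $\kappa$ is replaced by $d-\frac{d-2}{n-1}$;*
   - *(c) $\nu=\infty$, $n>d$ and the design is generic.*
3. *The bounds in statement 2 already hold for a submodel, depending on $L$, in which $m$, $\sigma$ and all lengthscales are known.*

In the plane, $n_0=4$ for $\nu=3/2$ and $n_0=6$ for $\nu=5/2$. The RBF threshold is much larger, and we do not claim that the RBF lower bound is sharp below it. Since $C$ depends on the design, the theorem does not concern the limit $n\to\infty$ at fixed $L$.

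*Proof.* We prove the lower bounds here. The upper bounds are Propositions 3.1 and 4.3.

For a submodel indexed by $a\sim\mathrm{Unif}[0,1]$, the posterior predictive minimizes the average risk [1]. In terms of mutual information, this gives

$$R_L\ge I(a;y_0\mid\mathbf y)=I(a;\mathbf y,y_0)-I(a;\mathbf y).\tag{4}$$

We start with statements 2 and 3.

**Step 1: choice of a direction.** Take an affine subspace of dimension $d-2$ through $d-1$ observation points. Among its translates, let $\Lambda$ be one containing the largest number $k\ge d-1$ of observation points.

Require $x_0$ to avoid $\Lambda$ and the hyperplanes $\Lambda+\mathbb R(x_i-x_j)$, for $i,j\ge1$ with $x_i-x_j$ not parallel to $\Lambda$. Let $s$ be a nonzero linear function vanishing on $\Lambda$. Two observation points then have the same value of $s$ exactly when their difference is parallel to $\Lambda$. We call the resulting classes *clusters*.

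In case (c), let $\Lambda$ be the affine span of $x_1,\dots,x_{d-1}$. By Lemma A.1, the requirement on $x_0$ holds, $k=d-1$, and every other cluster is a single point.

Let $t$ be an affine function with $t=0$ on $\Lambda$ and $t(x_0)=1$. It is constant on each cluster. Hence $t(x_i)=T(s(x_i))$ for $i\ge1$, where $T$ is smooth and constant near each $s(x_i)$, and $T(0)=0$. Let $v$ be a linear function separating the observation points, and set $s_\delta=s+\delta v$.

We need an exponent $r>1$ and, as $\delta\downarrow0$, affine functions $t_\delta\to t$ and smooth functions $T_\delta$ such that

$$t_\delta(x_i)=T_\delta(s_\delta(x_i))\quad(1\le i\le n),\qquad T_\delta(0)\to0.\tag{5}$$

The functions $T_\delta$ and each of their derivatives must be bounded on compact sets, uniformly in $\delta$. If $\nu=\infty$, $T_\delta$ must also be a polynomial of degree at most $r$. We choose them as follows.

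- **(a)** Take $r=\nu$, $t_\delta=t$ and $T_\delta=T$.
- **(b)** Take $r=n-1$ and $t_\delta=t$, and let $T_\delta$ be the polynomial interpolating $T$ at the points $s_\delta(x_i)$. Its Newton coefficients are divided differences of $T$, so they are bounded. It vanishes at a node of size $O(\delta)$.
- **(c)** Take $r=n-d+1$. Fix a $(d-2)$-dimensional space of affine functions $w$ that vanish at $x_1$ and take arbitrary values at $x_2,\dots,x_{d-1}$. Solve
$$T_\delta(s_\delta(x_i))-w(x_i)=t(x_i)\qquad(1\le i\le n)$$
for $w$ and a polynomial $T_\delta$ of degree at most $r$. This linear system is square. At $\delta=0$, the first $d-1$ equations force $T_0(0)=0$ and $w=0$. The others prescribe $T_0$ at $r$ distinct nonzero points. So the system is invertible, and its solution is continuous near $\delta=0$. Put $t_\delta=t+w$.

**Step 2: the submodel.** Define $\eta$, $\varepsilon$ and $\delta$ by

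$$\kappa'=\min(\bar\nu,k)+\frac{(\bar\nu-k)_+}{r}>1,\qquad\eta=L^{-1/\kappa'},\qquad\varepsilon=\eta^{1/r},\qquad\delta=\eta/\varepsilon.$$

All three tend to zero, and

$$1/L=\eta^{\min(\bar\nu,k)}\,\varepsilon^{(\bar\nu-k)_+}.\tag{6}$$

For $a\in[0,1]$, put

$$\xi^a(x)=\varepsilon s_\delta(x)+a\eta\,t_\delta(x),\qquad\varphi_a(\xi)=\xi+a\eta\,T_\delta(\xi/\varepsilon),\qquad\xi_i=\xi^0(x_i).$$

By (5), $\xi^a(x_i)=\varphi_a(\xi_i)$ for $i\ge1$. On $J=[-C\varepsilon,C\varepsilon]$ we have $\varphi_a'=1+O(\delta)$.

The maps $\varphi_a$ are also uniformly bounded in $C^\nu$ on $J$. Indeed, the $j$th derivative of $\varphi_a-\mathrm{id}$ is $O(\varepsilon^{r-j})$. In case (a), the top Hölder seminorm is $O(\varepsilon^{r-\nu})=O(1)$. In the other cases, derivatives of order above $r$ vanish.

Set $\zeta_a=\varphi_a^{-1}(\xi^a(x_0))$. Then $\zeta_a=O(\eta)$ and, uniformly in $a$,

$$\frac{d\zeta_a}{da}=\eta\,\frac{t_\delta(x_0)-T_\delta(\zeta_a/\varepsilon)}{\varphi_a'(\zeta_a)}=\eta\,(1+o(1)).\tag{7}$$

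Let $u_a=\nabla\xi^a$ and $\omega_a=\|u_0\|/\|u_a\|=1+O(\delta)$. Our submodel is

$$m=0,\qquad\sigma=1,\qquad B_a^TB_a=\omega_a^2u_au_a^T+L^{-2}\,\mathrm{Id}.$$

Its lengthscales are at most $L$ and do not depend on $a$.

We realize it as $y_i=\tilde Z(\omega_a\xi^a(x_i),x_i/L)$, where $\tilde Z$ has the same radial kernel on $\mathbb R^{1+d}$. By the chain rule, $F_a(\xi)=\tilde Z(\omega_a\varphi_a(\xi),0)$ is uniformly bounded in $C^\nu$ on $J$, and $\|F_a'(0)\|_2\ge c$. Since $\nu>1$, we have, conditionally on $a$,

$$\|y_i-F_a(\xi_i)\|_2\le C/L\quad(i\ge1),\qquad\|y_0-F_a(\zeta_a)\|_2\le C/L.\tag{8}$$

In this representation the observation nodes $\xi_i$ are fixed, while the prediction node $\zeta_a$ moves with $a$.

**Step 3: the observations reveal little about $a$.** Distances between nodes are of exact order $\eta$ within a cluster and of exact order $\varepsilon$ between clusters.

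Suppose we interpolate at $k_0$ nodes of one cluster and at most $k_0+1$ nodes of every other cluster. At a point within $O(\eta)$ of the first cluster, all Lagrange weights are then bounded. Indeed, the product formula gives $O(1)$ for nodes of that cluster, and $O(\delta^{k_0-k'+1})$ for nodes of another cluster contributing $k'$ nodes.

Renumber the nodes in rounds, taking in each round one node from every cluster that is not yet exhausted. Let $\Omega_j$ be formed from the distances between $\xi_j$ and the earlier nodes. Fewer than $k$ of these nodes lie in the cluster of $\xi_j$, so (6) gives $\Omega_j\ge c/L$.

Predict $y_j$ by polynomial interpolation at the $\min(\lceil\bar\nu\rceil,j-1)$ nearest earlier nodes. The weights do not depend on $a$, and our ordering makes them bounded. By Lemma 2.2 and (8), the $L^2$ error is at most $C\Omega_j$. Writing $h$ for differential entropy, we obtain

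$$h(y_j\mid y_1,\dots,y_{j-1})\le\log\Omega_j+C.$$

On the other hand, $\|B_a(x_i-x_j)\|\ge|\xi_i-\xi_j|/2$, so Lemma 2.1 gives

$$h(y_j\mid y_1,\dots,y_{j-1},a)\ge\log\Omega_j-C.$$

Summing the differences over $j$ shows that $I(a;\mathbf y)\le C$.

**Step 4: the value $y_0$ reveals much more.** Choose $\lceil\bar\nu\rceil\geq2$ nodes, as many as possible from the cluster in $\Lambda$. Let $Q$ be the polynomial interpolating the observations at these nodes. Its Lagrange weights are bounded on $[-C\eta,C\eta]$, so their derivatives there are $O(1/\eta)$. Lemma 2.2, (6) and (8) give

$$\|y_0-Q(\zeta_a)\|_2\le C/L.$$

In Newton form, the interpolant of $F_a$ has coefficients bounded in $L^2$. Its derivative at $\zeta_a$ is therefore a first divided difference plus $O(\varepsilon)$, which is $F_a'(0)+o(1)$ in $L^2$. The errors in (8) change this derivative by $O(1/(L\eta))=o(1)$. Hence, given $a$, the variable $Q'(\zeta_a)$ is centered Gaussian with standard deviation at least $c$.

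Taking the logarithmic derivative of $Q-y_0$ shows that this polynomial has a complex root within distance $n|Q(\zeta_a)-y_0|/|Q'(\zeta_a)|$ of $\zeta_a$. Let $g$ be the average of the Cauchy densities of scale $1/L$ centered at the real parts of the roots. It depends only on $(\mathbf y,y_0)$, so

$$\begin{aligned}h(\zeta_a\mid\mathbf y,y_0)&\le-\mathbb E\log g(\zeta_a)\\&\le-\log L+C+\mathbb E\log\left(1+\frac{n^2L^2(Q(\zeta_a)-y_0)^2}{Q'(\zeta_a)^2}\right)\le-\log L+C.\end{aligned}$$

The last step uses $\log(1+uv)\le\log(1+u)+\log(1+v)$ and the two Gaussian estimates above.

By (7), $h(\zeta_a)\ge\log\eta-C$. Now (4) and Step 3 yield

$$R_L\ge\log(\eta L)-C=(1-1/\kappa')\log L-C.$$

The exponent $\kappa'$ is nondecreasing in $k$. At $k=d-1$ it equals $\kappa$ in cases (a) and (c), and $d-\frac{d-2}{n-1}$ in case (b). This proves statements 2 and 3.

A generic design meets the requirement of Step 1, and $R_L\geq0$ covers $\nu<1$. The constant-mean lower bound in statement 1 follows.

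**Step 5: an affine mean.** Let $\Pi$ be the orthogonal projection onto $x_1^\perp$. Fix $B^TB=\Pi+L^{-2}\mathrm{Id}$ and $\sigma=1$. Take $m=a\ell$, where $\ell$ is linear and $\ell(x_1)=1$.

For a generic design, the points $\Pi x_1,\dots,\Pi x_n$ are distinct. The covariance of $\mathbf y$ given $a$ is therefore bounded below, and $I(a;\mathbf y)\le C$. Moreover, $\|y_1-y_0-a\|_2\le CL^{-\min(\nu,1)}$, so $I(a;\mathbf y,y_0)\ge\min(\nu,1)\log L-C$. Apply (4). ∎

Step 5 uses a single known $B$. Thus Proposition 1.1 has no analogue for an affine mean.

**Corollary 2.7.** *In cases (a)–(c) of Theorem 2.6, every predictive procedure has unbounded risk when $B$ ranges over all invertible matrices.*

Consequently, no enlargement of the group in [2] can produce a procedure of finite constant risk in these models. Bolik and Hofmann also ask when the Jeffreys prior bounds the predictive risk. Here no prior does.

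## 3 Application to Matérn Kernels

For the upper bounds, isotropy lets us write $B=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_d)U$ with $U\in O(d)$. Our predictors are equivariant under scaling and under addition of a mean function, so we analyze them at $m=0$ and $\sigma=1$.

From now on, put $\varepsilon=\min(1,\varepsilon_1)$ and $\rho_i=\min(1,\|Bx_i\|)$. In the analysis we relabel the points so that $\rho_1\le\dots\le\rho_n$. Any $d$ observation points of a generic design are linearly independent, so one of them has $|(Ux_i)_1|\ge c$. Hence

$$\rho_i\ge c\varepsilon\qquad\text{for }i\ge d.\tag{9}$$

**Proposition 3.1.** *The upper bounds of Theorem 2.6 hold for finite $\nu$.*

*Proof.* Since the design is generic and $n\ge n_0$, some fixed linear predictor $\hat y$ is exact for polynomials of degree at most $\max(1,\lfloor\nu\rfloor)$. By Taylor's theorem, its $L^2$ error is at most $C\varepsilon^\nu$. Our list consists of $\hat y$ and, for a constant mean, also $y_1,\dots,y_n$. The nearest observation has $L^2$ error at most $C\rho_1^{\min(\nu,1)}$.

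If $\nu<1$, Lemma 2.1 gives $\tau\ge c\rho_1^\nu\ge cL^{-\nu}$. Both upper bounds then follow from Lemma 2.3.

Now let $\nu>1$. We first show that

$$\tau\ge c\min(\varepsilon_d,\varepsilon^\nu).\tag{10}$$

Lemma 2.5(2) gives $P(x)=\ell(x)+Q((Ux)_1)$, with $\ell$ linear and bounded coefficients, such that $P(0)=1$ and $P(x_i)=0$ for $i\geq1$. If $\varepsilon_1>1$, apply Lemma 2.1(1) to $P\circ B^{-1}$. Otherwise, fix a smooth compactly supported $\chi$ that equals $1$ on the ball of radius $\max_i\|x_i\|$. The function

$$\psi(b)=\chi(b)\,\ell(B^{-1}b)+\chi(b/\varepsilon)\,Q(\langle e_1,b\rangle/\varepsilon)$$

satisfies $\psi(Bx_i)=P(x_i)$ for all $i$, and $\|\psi\|_{\mathcal H}\le C(\varepsilon_d^{-1}+\varepsilon^{-\nu})$. So (2) proves (10).

If $\varepsilon^\nu\le\varepsilon_d$, then $\hat y$ has $L^2$ error at most $C\tau$. Otherwise $\tau\ge c/L$, and its error is at most $C\tau L$. This settles the affine mean.

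For a constant mean in the second case, the best listed predictor has $L^2$ error at most $C\mu$, where $\mu=\min(\rho_1,\varepsilon^\nu)$. By Lemma 2.1 and (9),

$$\tau\ge c\,\rho_1^{\min(\nu,d-1)}\varepsilon^{(\nu-d+1)_+}\ge c\mu^\kappa.$$

Therefore $\mu\le C\tau^{1/\kappa}\le C\tau L^{1-1/\kappa}$, and Lemma 2.3 applies. ∎

## 4 Application to the RBF Kernel

For the RBF kernel we also use predictors that fit the orientation to the data. We keep the conventions of Section 3 and assume a generic design with $n\ge n_0$.

In the next two subsections, assume $\varepsilon\le(\log L)^{-C_1}$ for a sufficiently large constant $C_1$. Write $\boldsymbol\varepsilon^\alpha=\prod_j\varepsilon_j^{\alpha_j}$, and let $E$ be the $(n+1)$st largest of these numbers, counted with multiplicity. The powers $1,\varepsilon,\dots,\varepsilon^n$ occur among them, and at most $n$ multi-indices have $|\alpha|\le6K$. Thus

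$$\varepsilon^n\le E\le\varepsilon^{6K}.\tag{11}$$

Put $\gamma=E\varepsilon^{-K}$ and $N=n+K$.

### 4.1 The Conditional Variance

**Lemma 4.1.** *Any values in $[-1,1]$ at $Bx_0,\dots,Bx_n$ can be interpolated by a polynomial of norm at most $C/\min(\varepsilon_d,E\varepsilon^K)$. Moreover,*

$$\tau\ge c\min(\varepsilon_d,E\varepsilon^K),\tag{12}$$

$$\tau\ge c\max(\varepsilon^{n-d+1},E\varepsilon^K)\,\rho_1\cdots\rho_{d-1}.\tag{13}$$

*Proof.* Let $\mathcal A$ index the $n+1$ largest numbers $\boldsymbol\varepsilon^\alpha$. We have $(Ux)^\alpha=(Bx)^\alpha/\boldsymbol\varepsilon^\alpha$, and $\boldsymbol\varepsilon^\alpha\ge E\varepsilon^K$ on $\mathcal A^+$. Lemma 2.5(3) therefore gives the interpolation claim, and Lemma 2.1(1) then gives (12).

The first bound in (13) follows from Lemma 2.1(2) and (9). For the second, write the polynomial of Lemma 2.5(4) in the variable $b=Bx$. Multiply it by $1-\langle Bx_i,b\rangle/\|Bx_i\|^2$ for each of the at most $d-1$ observation points where it does not vanish. Then apply Lemma 2.1(1). ∎

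### 4.2 Fitting the Orientation

Let $\hat\varepsilon_1,\dots,\hat\varepsilon_d$ be powers of two in $[1/L,2]$, and let $\hat\sigma\in\mathcal S$. A *fit* is a polynomial

$$\hat P(x)=\ell(x)+g(\hat Bx),\qquad\hat B=\operatorname{diag}(\hat\varepsilon_1,\dots,\hat\varepsilon_d)\hat U,$$

where $\ell$ is affine, $\hat U\in O(d)$, and

$$\deg g\le N,\qquad\|g\|\le\hat\sigma,\qquad\max_{1\le i\le n}|\hat P(x_i)-y_i|\le\hat\sigma\hat\varepsilon_1^{N+1}.$$

We predict $y_0$ by the largest value $\hat P(0)$ among the fits, or by $\hat y_{\rm aff}$ if there is no fit. By compactness, the maximum is attained and measurable. Varying $\hat\varepsilon_1,\dots,\hat\varepsilon_d$ and $\hat\sigma$ gives $\lesssim1$ predictors.

**Lemma 4.2.** *It is likely that one of these predictors has error $\lesssim\gamma$. If $\gamma\varepsilon^{-d}\le\varepsilon_d$, it is likely that one has error $\lesssim\tau$.*

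*Proof.* Put $H=(\log L)^2$. Let $f$ be the Taylor polynomial of $Z$ at $0$ of degree $N$. Let $G$ be the $d\times d$ matrix with columns $\partial_1^a\nabla Z(0)$, $1\le a\le d$. The following event is likely:

$$\|f\|\le H,\qquad\max_i|y_i-f(Bx_i)|\le H\varepsilon^{N+1},\qquad\|G^{-1}\|\le H,\qquad\mathcal S\cap[H,2H]\ne\emptyset.$$

The first two conditions follow from Markov's inequality, since each derivative of $Z$ has an integrable supremum on a fixed ball. The last follows from (3). The entries of $G$ are distinct partial derivatives of $Z$, so they form a nondegenerate Gaussian vector. Its density is bounded by a multiple of the density of a matrix with i.i.d. centered Gaussian entries. For such a matrix, the inverse has norm above $H$ with probability $O(1/H)$.

On this event, choose $\hat\sigma\in[H,2H]$ and $\hat\varepsilon_j\in[\varepsilon_j,2\varepsilon_j)$. Then $f(Bx)$ is a fit. Let $\hat P$ be any fit and put $D(x)=f(Bx)-\hat P(x)$. Its prediction error is $|D(0)|$, and $|D(x_i)|\lesssim\varepsilon^{N+1}$ for $i\ge1$.

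**Comparing $B$ and $\hat B$.** Let $u=U^Te_1$, so that $Bu=\varepsilon e_1$ and $\|\hat Bu\|\le2\varepsilon$. For $1\le a\le d$, the $a$th derivative of $t\mapsto\nabla D(tu)$ at zero is

$$\varepsilon^a(B^TG_a-\hat B^T\hat G_a),$$

where $G_a$ is the $a$th column of $G$ and $\|\hat G_a\|\lesssim1$. Hence $\|B^TG-\hat B^T\hat G\|\le C\varepsilon^{-d}\|D\|$. Multiplying by $G^{-1}$ and transposing gives

$$B=M\hat B+\Delta,\qquad\|M\|\lesssim1,\qquad\|\Delta\|\lesssim\varepsilon^{-d}\|D\|.\tag{14}$$

**Bounding $D$.** Decompose

$$D(x)=\big[f(Bx)-f(M\hat Bx)\big]+(f\circ M-g)(\hat Bx)-\ell(x).$$

Since $\|B\|,\|M\hat B\|\lesssim\varepsilon$, the homogeneous part of degree $j$ of the bracket has norm $\lesssim\varepsilon^{j-1}\|\Delta\|$. For $j\ge d+2$ this is $\lesssim\varepsilon\|D\|$. In the second term, the coefficient of $(\hat Ux)^\alpha$ is $\lesssim\boldsymbol\varepsilon^\alpha$. Thus $D$ lies within distance $\lesssim\varepsilon\|D\|+\gamma$ of $V_{\mathcal A}(\hat U)$, where

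$$\mathcal A=\{\alpha:|\alpha|\le d+1\}\cup\{\alpha:\boldsymbol\varepsilon^\alpha>\gamma\}.$$

At most $n$ of the numbers $\boldsymbol\varepsilon^\alpha$ exceed $E$, and $K$ of the powers $\varepsilon^a$ lie in $(E,\gamma]$. Therefore

$$|\mathcal A|\le\binom{2d+1}{d}+n-K=n-\binom d2.$$

Lemma 2.5(1) and $\varepsilon^{N+1}\le\gamma$ now give $\|D\|\lesssim\varepsilon\|D\|+\gamma$. The implied factor does not depend on $C_1$. For large $C_1$ we can absorb the first term, and obtain $\|D\|\lesssim\gamma$. This proves the first claim.

**The case $\gamma\varepsilon^{-d}\le\varepsilon_d$.** Here (14) gives $\|\Delta\|\lesssim\varepsilon_d$. So $M'=B\hat B^{-1}$ satisfies $\|M'\|\lesssim1$. Since $|\det M'|\ge2^{-d}$, also $\|M'^{-1}\|\lesssim1$.

Write $D(x)=p(Bx)$. The coefficients of $p$ of degree at least two are those of $f-g\circ M'^{-1}$, so they are $\lesssim1$. The remaining coefficients are $\lesssim\|D\|/\varepsilon_d\lesssim1$.

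We have $\varepsilon^{N+1}\le E\varepsilon^K\le\varepsilon_d$. By Lemma 4.1, some polynomial $p_1$ with $\|p_1\|\lesssim1$ satisfies $p_1(0)=0$ and $p_1(Bx_i)=D(x_i)$ for $i\ge1$. Applying Lemma 2.1(1) to $p-p_1$ gives $|D(0)|\lesssim\tau$. ∎

### 4.3 The Upper Bound

**Proposition 4.3.** *The upper bounds of Theorem 2.6 hold for $\nu=\infty$.*

*Proof.* We verify the hypothesis of Lemma 2.3. The list contains $\hat y_{\rm aff}$ and the predictors of Section 4.2. For a constant mean, it also contains $y_1,\dots,y_n$ and finitely many linear predictors constructed in Case 3 below.

First suppose $\varepsilon>(\log L)^{-C_1}$. Lemmas 2.5(2) and 2.1(1) give $\tau\ge c\min(\varepsilon_d,\varepsilon^n)\gtrsim1/L$. So $\hat y_{\rm aff}$ has error $\lesssim\tau L$. Lemma 2.1(2) and (9) give $\tau\gtrsim\rho_1^d$. So the nearest observation has error $\lesssim\tau^{1/d}\lesssim\tau L^{1-1/d}$. This covers both mean models.

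Now let $\varepsilon\le(\log L)^{-C_1}$. Lemma 4.2 settles two ranges of $\varepsilon_d$ for both mean models:

- If $\varepsilon_d\ge\gamma\varepsilon^{-d}$, the error is $\lesssim\tau$.
- If $E\varepsilon^K\le\varepsilon_d<\gamma\varepsilon^{-d}$, the error is $\lesssim\gamma\lesssim\tau\varepsilon^{-2K}$ by (12). Also $1/L\le\varepsilon^{5K-d}\le\varepsilon^{4K}$ by (11). The error is thus $\lesssim\tau L^{1/2}$.

In the remaining range, (12) gives $\tau\ge c/L$. Then $\hat y_{\rm aff}$ again settles the affine mean.

For a constant mean, put $\eta=C\tau^{1/d}$. By (13), we can choose $C$ so that

$$\eta^d\ge\max(\varepsilon^{n-d+1},E\varepsilon^K)\,\rho_1\cdots\rho_{d-1}.\tag{15}$$

Since $\eta\le C\tau L^{1-1/d}$, it suffices to find a listed predictor with error $\lesssim\eta$.

**Case 1: $\rho_1\le\eta$.** The nearest observation has $L^2$ error at most $C\eta$.

**Case 2: $\rho_1>\eta$ and $\rho_{d-1}^2>\eta$.** Then (15) gives $\eta^{3/2}\ge E\varepsilon^K$. By (11), $\eta\ge\gamma\,(\varepsilon^{5K}/E)^{1/3}\ge\gamma$, and Lemma 4.2 applies.

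**Case 3: $\rho_1>\eta$ and $\rho_{d-1}^2\le\eta$.** Introduce coordinates by $x=\sum_{j=1}^dz_jx_j$. Define the positive integers

$$N_0=\#\{a\in\mathbb Z_{\ge0}:\varepsilon^a>\eta\},\qquad N_j=\#\{a\in\mathbb Z_{\ge0}:\rho_j\varepsilon^a>\eta\}\quad(1\le j<d).$$

Let $W$ be spanned by the monomials $z_d^a$ with $a<N_0$, and $z_jz_d^a$ with $1\le j<d$ and $a<N_j$. We have $\dim W\le n$. Otherwise $\sum_{j=0}^{d-1}(N_j-1)\ge n-d+1$, and hence

$$\varepsilon^{n-d+1}\rho_1\cdots\rho_{d-1}\ge\varepsilon^{N_0-1}\prod_{j=1}^{d-1}\rho_j\varepsilon^{N_j-1}>\eta^d,$$

contrary to (15).

In these coordinates $x_1,\dots,x_d$ are the unit vectors. They impose $d$ independent conditions on $W$, because $W$ contains $1,z_1,\dots,z_{d-1}$. The subspace vanishing at them has a rational basis and dimension at most $n-d$. The other $n-d$ points have algebraically independent $z$-coordinates. So no nonzero element of $W$ vanishes at all observation points.

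There are therefore weights $\lambda_i$ with $P(0)=\sum_{i\geq1}\lambda_iP(x_i)$ for every $P\in W$. They depend only on the labeling and on $N_0,\dots,N_{d-1}$. We put all of these finitely many predictors on the list.

Expand $Z(\sum_jz_jBx_j)$ to degree $n$. The coefficient of $z^\alpha$ has $L^2$ norm at most $C\varepsilon^{\alpha_d}\prod_{j<d}\rho_j^{\alpha_j}$. For monomials of degree at least two in $z_1,\dots,z_{d-1}$, this is at most $C\rho_{d-1}^2\le C\eta$. For all other monomials outside $W$, it is at most $C\eta$ by the definition of $W$. The Taylor remainder at the design points is $O(\varepsilon^{n+1})=O(\eta)$, since $N_0\le n$. Hence $\sum_i\lambda_iy_i$ has $L^2$ error at most $C\eta$. ∎

## Appendix A: Design Regularity Proof

**Lemma A.1.** *Let the design be generic and let $s$ be a nonzero linear function. Partition $x_0,\dots,x_n$ into level sets of $s$, and choose a representative of each. Then the differences between the other points and their representatives are linearly independent, and there are at most $d-1$ of them.*

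*Proof.* These differences are the edges of a forest on the design. Extending the forest to a spanning tree gives an invertible rational linear transformation of $(x_1,\dots,x_n)$. The coordinates of the differences are therefore algebraically independent, and any $d$ or fewer of the differences are linearly independent. All of them lie in the hyperplane $\ker s$. ∎

**Proof of Lemma 2.5.** Fix $U$ and put $s(x)=(Ux)_1$. The field $\mathbb Q(U)$ has transcendence degree at most $\dim O(d)=\binom d2$. Hence the coordinates of $x_1,\dots,x_n$ have transcendence degree at least $nd-\binom d2$ over it.

Adjoin the points one at a time, and call a point *free* if it raises the transcendence degree by $d$. All but at most $\binom d2$ observation points are free. The coordinates of the free points are jointly algebraically independent over $\mathbb Q(U)$.

For linearly independent polynomials $P_1,\dots,P_j$, the determinant $\det(P_a(z_b))$ is a nonzero polynomial in the points $z_1,\dots,z_j$. Therefore the monomials $(Ux)^\alpha$ have evaluation matrices of maximal rank on the free points.

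1. There are at least $|\mathcal A|$ free points, so evaluation on $V_{\mathcal A}(U)$ is injective. Its smallest singular value is a positive continuous function on the compact group $O(d)$.

2. By the same compactness argument, it suffices to prove surjectivity for each $U$. Suppose $\sum_{i=0}^nc_iP(x_i)=0$ for every $P$ in the given space. The polynomials in $s$ show that the $c_i$ sum to zero on each level set. The linear functions show that $\sum_ic_ix_i=0$. Lemma A.1 now forces all $c_i=0$.

3. Consider again such a relation. Call a level set *special* if it contains $x_0$, a non-free observation point, or more than one point. There are at most $1+\binom d2+(d-1)\le K$ special level sets.

   Let $x_i$ lie outside them. Some element of $V_{\mathcal A}(U)$ equals $1$ at $x_i$ and vanishes at the other free points. Multiply it by $s-s'$ for each special value $s'$. The product lies in $V_{\mathcal A^+}(U)$, and $x_i$ is the only design point where it is nonzero. Hence $c_i=0$.

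   The space also contains all polynomials of degree at most $K$ in $s$, and these separate the special level sets. The argument of part 2 finishes the proof.

4. The $n$ nonconstant monomials of $V_{\mathcal A}(U)$ vanish at $0$ and interpolate arbitrary values at the free points. So evaluation at $0$ and the free points is surjective. Choose an element that equals $1$ at $0$ and vanishes at the free points. Multiply it by $1-s/s(x_i)$ for each non-free point with $s(x_i)\ne0$. By Lemma A.1, at most $d-1$ observation points have $s(x_i)=0$.

   Surjectivity and the conditions $s(x_i)\ne0$ persist near $U$. The construction therefore works on a neighborhood of $U$, with the same index sets and bounded coefficients. Finitely many such neighborhoods cover $O(d)$. ∎
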